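# Resolution-Independent Training Guarantees for Implicit Neural Representations with Tapered Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling theorems for implicit neural representations (INRs) describe global minimizers of a non-convex problem, and leave open whether training can approach the minimum. We study this question for ReLU networks with standard weight decay whose Fourier features are smoothly tapered at the edge of the band. We prove that noisy gradient descent on the first layer, with the later layers fixed, comes within ε of the global minimum in a number of steps that is independent of the numbers of features and measurements. The data are arbitrary, subject to fixed norm bounds. The result holds at any width and depth for spatially local measurements, and for low-pass Fourier samples with enough oversampling. For one hidden layer with small outer weights, it holds at every sampling cutoff. Searching for the later layers in a list of resolution-independent size then gives a network within ε of the best network of the same depth and any width. Our step count is exponential in a power of 1/ε. The proof shows that local equilibrium on small patches of the image forces near-global optimality. An example shows that the first-layer guarantee fails without the taper.

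## I. Introduction

An implicit neural representation models an image as a neural network evaluated at spatial coordinates. A common design first maps the coordinates to a long vector of sines and cosines, and then applies a small ReLU network [3]. To solve an inverse problem, one fits the weights to the measurements by a gradient method.

Najaf and Ongie [1], [2] began a sampling theory for this procedure. They showed that certain images are the unique global minimizers of a weight decay problem constrained by finitely many Fourier coefficients. They also noted that their optimizer has no guarantee of finding such a minimizer, so they could not tell whether failures in their experiments came from sampling or from optimization. This raises the question: how much training is needed to approach the global minimum, and how does the answer grow with resolution?

General theory is pessimistic. With maximum feature frequency $K_0$ in dimension $d$, the ReLU network has $D=(2K_0+1)^d$ inputs. The usual worst-case bounds for globally minimizing a weight decay objective are exponential in $D$.

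We show that, at fixed accuracy, the number of steps need not depend on $D$ at all. We add Gaussian noise to gradient descent and taper the amplitudes of the highest frequency features. With the later layers fixed, the first layer then approaches its global optimum in a resolution-independent number of steps (Theorem 1). For local measurements this holds even at width one. For low-pass samples it requires either oversampling or a shallow network with small outer weights. The theorem concerns the discrete algorithm and the exact ReLU, and assumes no teacher network.

The first layer contains all the weights whose number grows with resolution. We handle the others by a finite search, which involves only two scalars in the shallow case. The resulting network competes with networks of every width (Theorem 2). In particular, it approximately solves the constrained problem of [1] with standard weight decay, using slightly more bandwidth (Corollary 1). Without the taper, training can be trapped for exponentially many steps in $D$ (Proposition 1).

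Our main observation is that an orthogonal change of variables turns the training objective into the energy of a lattice model. A suboptimal network can be improved by changing it on a patch containing a bounded number of lattice sites. Noise finds such improvements in bounded time, and it works on all patches at once.

### A. Related Work

Existing analyses of INR training use the neural tangent kernel [3] or widths that grow with the number of samples [4]. They concern fitting the data, without minimizing weight decay. Exact convex reformulations of weight decay training have size exponential in the rank of the features [5]. General bounds for Langevin dynamics [6] and its mean-field version [7] are exponential in the inverse temperature, which here grows linearly with $D$. Recent work [8] proves convergence of the empirical loss for Langevin training of finite-width networks. Our subject is the regularized minimum, at a width that stays fixed as the data grow.

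Several ingredients come from earlier work. Holley [9] used free energy dissipation to show that translation-invariant lattice dynamics approach Gibbs states. The Fisher information estimate adapts [10], [11] to a discontinuous drift. Extracting local consequences from small dissipation follows [12], [13], and optimization by cutting into bounded pieces is familiar from [14]. We also use Meyers' interpolation argument [15] and Maurey's sampling argument [16]. Our contribution is the reduction of INR training to local equilibrium, with estimates that allow inhomogeneous data, unbounded weights and nonlocal measurements.

## II. Problem Formulation

Images are real functions on the torus $\mathbb T^d=[0,1)^d$. Let $K_0\ge1$ be an integer, $N=2K_0+1$ and $D=N^d$. As in [1], $\mathcal F_\Omega f$ denotes the Fourier coefficients of $f$ on $\Omega=\{k\in\mathbb Z^d:\|k\|_\infty\le K\}$.

Integrals use Lebesgue measure. Theorems 1 and 2 also hold for the uniform probability measure on a regular grid with at least $N$ points per side, and more than $2K$ points per side when $\mathcal F_\Omega$ is used. The proofs cover both cases.

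### A. INR Architecture

A *taper* is an even $C^\infty$ function $\varphi:\mathbb R^d\to[0,1]$ supported in $[-1,1]^d$, with $\varphi(0)=1$. Define $\gamma:\mathbb T^d\to\mathbb R^D$ by

$$
\gamma(x)=\big[\,1,\ \sqrt2\,\varphi(k/K_0)\cos(2\pi k^\top x),\ \sqrt2\,\varphi(k/K_0)\sin(2\pi k^\top x)\,\big]_k ,
$$

where $k$ runs over one member of each pair $\pm k\in\mathbb Z^d$ with $0<\|k\|_\infty\le K_0$. Such amplitudes are allowed in the general embedding of [3]. Omitting them gives the untapered embedding $\gamma_0$ of [1].

We write the INR as $f_W(x)=g(W\gamma(x))$, where $W\in\mathbb R^{m\times D}$ is the first layer and $g:\mathbb R^m\to\mathbb R$ is the *head*. We assume that $g$ is continuous and

$$
g(z)=\beta(z)^\top z+\beta_0(z),\qquad |\beta(z)|,\ |\beta_0(z)|\le G,
$$

where $\beta,\beta_0$ are Borel functions that are locally constant off a union of at most $\nu$ affine hyperplanes, $\nu\ge1$. Every ReLU network, with or without biases, has this form. The shallow architecture of [1] has $g(z)=\sum_i a_i[z_i]_+$.

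### B. Measurements and Weight Decay

Let $A$ be a linear map from $L^2(\mathbb T^d)$ to a real Hilbert space, let $y$ be the data, and set $S=A^*A$. We assume throughout that

$$
\|A\|\le1,\qquad \|S\|_{L^4\to L^4},\ \|y\|,\ \|A^*y\|_{L^4}\le M. \tag{1}
$$

By M. Riesz's theorem, Fourier projections onto cubes are uniformly bounded on $L^4$. Hence $A=\mathcal F_\Omega$ and $y=\mathcal F_\Omega f$ satisfy (1), with $M$ depending only on $d$ and $\|f\|_{L^4}$.

For a fixed head and $\lambda>0$, the training objective is

$$
J(W)=\tfrac12\|Af_W-y\|^2+\tfrac\lambda2\|W\|_F^2 .
$$

We consider three settings, each with an associated number $\alpha$.

- **(a) Local measurements, any head.** There is a nonnegative measure $\mu$ with $\int(1+K_0|x|)\,d\mu\le M$ and $|Sf|\le\mu*|f|$ for all $f$. Here $|x|$ is distance to zero on the torus. Examples are image fitting, inpainting and blur at scale $1/K_0$. Set $\alpha=0$.
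- **(b) Low-pass samples, any head.** Here $A=\mathcal F_\Omega$. Set $\alpha=6dG^2K_0^2/(\lambda K^2)$.
- **(c) Shallow head, any $A$ satisfying (1).** Here $g(z)=\sum_i a_i[z_i]_+$. Set $\alpha=2\max_i a_i^2/\lambda$.

### C. Noisy Gradient Descent

Given a step size $h$ and a temperature $T$, we iterate

$$
W_{k+1}=W_k-h\nabla J(W_k)+\sqrt{2hT/D}\;Z_k, \tag{2}
$$

where the $Z_k$ have independent standard Gaussian entries. The gradient is computed by the chain rule, with $\beta$ as the derivative of $g$. We assume that $W_0$ is independent of the noise and that $\mathbb E|W_0\gamma_0(x)|^4\le M^4$ for all $x$. For $M\ge2$ this includes both $W_0=0$ and independent centered Gaussian entries of variance $1/(mD)$.

The objective can have suboptimal strict local minima. For example, take $g(z)=[z-1]_+$, $A$ the identity, $y=1$ and $\lambda=1/8$. Then $W=0$ is a strict local minimizer with value $1/2$, while $W\gamma\equiv2$ has value $1/4$.

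## III. Theory

Below, $C,c>0$ depend only on $d,\varphi,\lambda,M,G$ unless stated otherwise. In particular, they do not depend on $K_0$, $K$, $m$ or $\nu$. Proofs not given here are in the Appendix.

### A. Fourier Features Induce a Lattice Model

Let $\Lambda=(\mathbb Z/N\mathbb Z)^d$ and put $u_j=W\gamma_0(j/N)\in\mathbb R^m$ for $j\in\Lambda$. Write $\|u\|_p^p=\sum_j|u_j|^p$. Discrete Fourier orthogonality shows that $W\mapsto u/\sqrt D$ is an orthogonal map.

Dilate the torus by $N$ and give it total mass $D$. Each half-open unit cube then has mass at most $2^d$. In these coordinates the first layer is

$$
\Phi u(x)=\sum_{j\in\Lambda}\kappa(x-j)u_j,\qquad \kappa(x)=\frac1D\sum_k\varphi(k/K_0)e^{2\pi ik^\top x/N}.
$$

The kernel satisfies

$$
|\kappa(x)|\le C(1+|x|)^{-d-2},\qquad c\le\sum_j\kappa(x-j)^2\le1,\qquad\|\Phi\|_{2\to2}\le1. \tag{3}
$$

Indeed, Poisson summation gives $\kappa(x)=(K_0/N)^d\sum_{i\in\mathbb Z^d}\hat\varphi\big(K_0(x+Ni)/N\big)$, and $\hat\varphi$ decays rapidly. The middle sum equals $D^{-1}\sum_k\varphi(k/K_0)^2$, and the last bound follows from Parseval's identity.

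Let $|\Phi|$ be the operator with kernel $|\kappa|$. By Schur's test, $\Phi$, $|\Phi|$ and their adjoints are bounded by $C$ in every $p$-norm.

Define $H(u)=DJ(W)$, $f_u=g\circ\Phi u$ and $\beta_u=\beta\circ\Phi u$. Let $\tilde y$ be the dilated function $A^*y$, and set

$$
q_u=Sf_u-\tilde y,\qquad b(u)=\lambda u+\Phi^*(q_u\beta_u).
$$

Then $H$ is locally Lipschitz and $H(u)\ge\frac\lambda2\|u\|_2^2$. For each $x$, the set of $u$ for which $\Phi u(x)$ lies on a given hyperplane is null. Fubini's theorem and dominated convergence therefore give $\nabla H=b$ almost everywhere. For $2\le p\le4$,

$$
\|q_u\|_p+\|b(u)\|_p\le C(\|u\|_p+D^{1/p}),\qquad\|q_u-q_v\|_2\le G\|u-v\|_2. \tag{4}
$$

The iteration (2) becomes

$$
u^{k+1}=u^k-hb(u^k)+\sqrt{2hT}\,\xi^k ,
$$

with standard Gaussian $\xi^k$. Fix a global minimizer $u^*$ of $H$. Our first lemma prevents the energy from concentrating on a small part of the image.

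**Lemma 1.** *There is $p\in(2,4]$, depending only on $d,\varphi,\lambda,M,G$, such that $\|u^*\|_p^p\le CD$. If $h\le c$ and $mT\le1$, then also $\mathbb E\|u^k\|_p^p\le CD$ for all $k$.*

Fix this $p$ and put $\chi=1-2/p>0$. Given an integer $\ell\ge1$, partition $\Lambda$ into boxes by cutting each axis into intervals of lengths between $\ell$ and $2\ell$. If $N\le2\ell$, use a single box.

In settings (a) and (b), a *block* consists of all coordinates of $u$ in one box. In setting (c), it consists of the coordinates of one hidden unit in one box. Let $u^B$ be obtained from $u$ by copying $u^*$ on the block $B$, and define

$$
\Delta_B(u)=H(u)-H(u^B).
$$

These local improvements account for nearly all of the optimality gap.

**Lemma 2.** *In each of the settings (a)–(c), every $u$ satisfies*

$$
(1-\alpha)H(u)-(1+\alpha)H(u^*)\le\sum_B\Delta_B(u)+C\ell^{-\chi/2}\big(D^\chi\|u\|_p^2+D\big).
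$$

### B. Noise Produces Local Equilibrium

For a random vector $u$ with a smooth positive density $\rho$, define

$$
I(u)=\mathbb E\,\|T\nabla\log\rho(u)+b(u)\|_2^2 .
$$

This is $T^2$ times the Fisher information relative to the Gibbs measure with density proportional to $e^{-H/T}$. A small value of $I/D$ does not imply closeness to that measure. It does rule out substantial local improvements.

**Lemma 3.** *Let $0<\varepsilon\le1/2$, $\ell\le(m/\varepsilon)^{C_0}$ and $\mathbb E\|u\|_p^p\le C_0D$. There is a constant $C$, depending also on $C_0$, such that $T\le(\varepsilon/m)^C$ implies*

$$
\sum_B\mathbb E\Delta_B(u)\le\varepsilon D+\exp(T^{-3/2})\,I(u).
$$

To apply this to training, interpolate each step by

$$
u^{k,t}=u^k-tb(u^k)+\sqrt{2tT}\,\xi^k,\qquad0\le t\le h.
$$

For $t>0$ this vector has a smooth positive density. Under the conditions of Lemma 1, (4) gives

$$
\mathbb E\|u^{k,t}\|_p^p\le CD,\qquad\mathbb E\|u^{k,t}-u^k\|_2^2\le CtD,\qquad\mathbb E|H(u^{k,t})-H(u^k)|\le C\sqrt t\,D. \tag{5}
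$$

**Lemma 4.** *If $h\le c$, $mT\le1/2$ and $nh\ge1$, then*

$$
\frac1{nh}\sum_{k=1}^n\int_0^hI(u^{k,t})\,dt\le CD\left[\Big(\frac{\nu h^{1/3}}T\Big)^\chi+\frac{\log(1/(hT))}{nh}\right].
$$

### C. Provable Training of the First Layer

**Theorem 1.** *Consider a tapered INR with a fixed head, with data and initialization as in Section II. Suppose one of the settings (a)–(c) holds with $\alpha\le1/2$. There is $C_*=C_*(d,\varphi,\lambda,M,G)$ such that, if $0<\varepsilon\le1/2$ and*

$$
0<T\le(\varepsilon/m)^{C_*},\qquad0<h\le\nu^{-3}e^{-1/T^2},\qquad n\ge h^{-2},
$$

*then the iterates (2) satisfy*

$$
\frac1n\sum_{k=1}^n\mathbb EJ(W_k)\le\frac{1+\alpha}{1-\alpha}\,\min_WJ(W)+\varepsilon .
$$

The conditions on $T,h,n$ involve neither the bandwidth nor the number of measurements.

*Proof.* Take $\ell=\lceil(C/\varepsilon)^{2/\chi}\rceil$. By (5), the last term in Lemma 2 then has expectation at most $\varepsilon D$ at $u=u^{k,t}$. Apply Lemmas 2 and 3, average over $k$ and $t$, and use Lemma 4 and (5). This gives

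$$
\frac{1-\alpha}n\sum_{k=1}^n\mathbb EJ(W_k)\le(1+\alpha)\min J+2\varepsilon+C\sqrt h+Ce^{T^{-3/2}}\left[\Big(\frac{e^{-1/(3T^2)}}T\Big)^\chi+h\log\frac1{hT}\right].
$$

Since $h\le e^{-1/T^2}$, the last two terms total at most $Ce^{-c/T^2}$. This is below $\varepsilon$ when $C_*$ is large. Divide by $1-\alpha\ge1/2$, replace $\varepsilon$ by $\varepsilon/6$, and enlarge $C_*$. ∎

### D. Comparison with Networks of Any Width

Now consider all the weights $\theta=(W,V_1,\dots,V_L)$ of a network with $L$ hidden layers,

$$
f_\theta(x)=V_L\big[\cdots V_1[W\gamma(x)]_+\cdots\big]_+ .
$$

Let $R(\theta)$ be half the sum of their squares, and set

$$
\mathcal J(\theta)=\tfrac12\|Af_\theta-y\|^2+\lambda R(\theta).
$$

Let $\mathcal J^*$ be the infimum over all such networks, with no restriction on their widths. Given a list of heads, run (2) from $W_0=0$ for $n$ steps with each head. Let $\hat\theta$ be the visited network with the smallest value of $\mathcal J$.

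**Theorem 2.** *There is $C=C(d,\varphi,\lambda,M,L)$ with the following property. For $0<\varepsilon\le1/2$ there are a width $m\le C\varepsilon^{-2}$, a list of heads and parameters $T,h,n$, all independent of $K_0,A,y$, such that*

$$
\mathbb E\mathcal J(\hat\theta)\le\mathcal J^*+\varepsilon
$$

*whenever (1) and one of the following conditions hold:*

- *$L=1$;*
- *$A$ is local in the sense of (a);*
- *$A=\mathcal F_\Omega$ with $K\ge CK_0/\sqrt\varepsilon$.*

*The total number of gradient steps is at most $\exp(\varepsilon^{-C})$. For $L=1$ one can take $m\le C/\varepsilon$ and at most $C\varepsilon^{-2}$ heads, each with outer weights of the form $s\,m^{-1/2}(1,\dots,1,-1,\dots,-1)$.*

On a grid with $O(D)$ points and at fixed accuracy, each step costs $O(D\log D)$ arithmetic operations by the FFT, plus one application of $S$. So for Fourier sampling on such a grid, the whole procedure takes nearly linear time.

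We now return to the constrained problem of [1]. Fix $0<\delta<1$ and a taper equal to one on $[-1+\delta,1-\delta]^d$. Define

$$
P^*=\inf\{R(\theta):\mathcal F_\Omega f_\theta=y\},
$$

where the infimum is over *untapered* shallow INRs of any width with maximum feature frequency $\lfloor(1-\delta)K_0\rfloor$.

**Corollary 1.** *Suppose $y=\mathcal F_\Omega f$, $\|f\|_{L^4}\le M$ and $P^*\le M$. For $0<\varepsilon\le1/2$, the procedure above with $L=1$ and a suitable $\lambda$ gives, with probability at least $1-\varepsilon$,*

$$
\|\mathcal F_\Omega f_{\hat\theta}-y\|_2\le\varepsilon,\qquad R(\hat\theta)\le P^*+\varepsilon .
$$

*The width, $\lambda$ and the number of steps depend only on $d,\varphi,M,\varepsilon$.*

*Proof.* Every network in the definition of $P^*$ is a tapered network of the same cost, so $\mathcal J^*\le\lambda P^*$. Take $\lambda=\varepsilon^2/(2M+2)$ and apply Theorem 2 with accuracy $\lambda\varepsilon^2$. Markov's inequality for $\mathcal J(\hat\theta)-\mathcal J^*\ge0$ gives $\mathcal J(\hat\theta)\le\lambda(P^*+\varepsilon)$ with probability at least $1-\varepsilon$. Both bounds follow. ∎

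Absorbing the taper into $W$ turns the output into an untapered network of bandwidth $K_0$ without increasing $R$.

### E. The Taper Cannot Be Removed

The taper was used to obtain the decay in (3). A sharp cutoff creates long-range interactions, and these can invalidate Theorem 1.

**Proposition 1.** *Let $d=m=1$, let $A$ be the identity, and use the untapered embedding $\gamma_0$. Take $\lambda=100$ and $g(z)=[|z|-1]_++[|z|-2]_+$. For every $K_0$ there is an image $0\le y\le900$ with the following property. If $T\le10^{-4}$, $h\le10^{-6}$ and $W_0=0$, then*

$$
\mathbb P\big(J(W_k)\ge\min J+31\ \text{ for all }k\le n\big)\ge1-2ne^{-4hD}.
$$

## IV. Conclusion

Tapered Fourier features give INR training a spatial structure that general ReLU networks lack. In the three settings considered here, this structure lets noisy gradient descent approach the first-layer optimum in a number of steps independent of resolution. A finite search extends the guarantee to all layers and to competitors of any width.

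The bounds are far too large to guide the choice of practical step sizes, and we do not know the best dependence on ε. They control the objective value and do not give exact recovery. It remains open whether gradient steps can replace the search over later layers, and whether a similar result holds for the modified weight decay of [1].

## Appendix

### A. Proof of Lemma 1

Write $b(u)=(\lambda+Q_u)u-F_u$, where

$$
Q_uv=\Phi^*\big(\beta_u\,S(\beta_u^\top\Phi v)\big),\qquad F_u=\Phi^*\big(\beta_u\,(\tilde y-S(\beta_0\circ\Phi u))\big).
$$

The matrix $Q_u$ is symmetric and positive semidefinite. Its complexification has norm at most a constant $C_1$ in both the $2$-norm and the $4$-norm. Also $\|F_u\|_p\le CD^{1/p}$ for $2\le p\le4$.

If $h\le1/(\lambda+C_1)$, the matrix $\mathrm{Id}-h(\lambda+Q_u)$ has $2$-norm at most $1-h\lambda$ and $4$-norm at most $1+hC_1$. Set $\vartheta=\lambda/(2\lambda+2C_1)$ and $1/p=(1-\vartheta)/2+\vartheta/4$. The Riesz–Thorin theorem for Hilbert-valued functions gives

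$$
\|\mathrm{Id}-h(\lambda+Q_u)\|_{p\to p}\le e^{-h\lambda/2}\le1-h\lambda/4. \tag{6}
$$

Let $\zeta^0=0$ and $\zeta^{k+1}=(1-h\lambda)\zeta^k+\sqrt{2hT}\,\xi^k$. The entries of $\zeta^k$ are centered Gaussians of variance at most $2T/\lambda$. Since $mT\le1$, we have $\mathbb E\|\zeta^k\|_p^p\le CD$. The difference $v^k=u^k-\zeta^k$ satisfies

$$
v^{k+1}=\big(\mathrm{Id}-h(\lambda+Q_{u^k})\big)v^k+h\big(F_{u^k}-Q_{u^k}\zeta^k\big).
$$

By (6) and Minkowski's inequality, $s_k=(\mathbb E\|v^k\|_p^p)^{1/p}$ obeys

$$
s_{k+1}\le(1-h\lambda/4)s_k+ChD^{1/p},\qquad s_0\le MD^{1/p}.
$$

This proves the bound for the iterates.

At a minimizer of a locally Lipschitz function, zero is a convex combination of limits of nearby gradients, taken outside any prescribed null set [17, Prop. 2.3.2 and Thm. 2.5.1]. Passing to subsequences, we obtain $(\lambda+Q)u^*=F$, where $(Q,F)$ is a convex combination of limits of pairs $(Q_u,F_u)$. Both (6) and the bound on $F_u$ pass to this pair. With $h=1/(\lambda+C_1)$, they give $\|u^*\|_p\le(1-h\lambda/4)\|u^*\|_p+ChD^{1/p}$, as required. ∎

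### B. Proof of Lemma 2

Put

$$
e=u^*-u,\qquad\delta=f_{u^*}-f_u,\qquad\delta_B=f_{u^B}-f_u,\qquad\mathcal E=D^\chi\|u\|_p^2+D.
$$

By Lemma 1, (4) and Hölder's inequality, each $v\in\{e,\delta,q_u\}$ satisfies $\|v\|_2^2\le D^\chi\|v\|_p^2\le C\mathcal E$.

Weight decay is additive over blocks. Expanding the squared loss therefore gives

$$
H(u)-H(u^*)=\sum_B\Delta_B(u)+\Big\langle q_u,\sum_B\delta_B-\delta\Big\rangle+\frac\Xi2, \tag{7}
$$

where $\Xi=\sum_B\langle\delta_B,S\delta_B\rangle-\langle\delta,S\delta\rangle$.

*Leakage between boxes.* For a box $P$, let $\bar P=P+[0,1)^d$ be its cell. For $x\in\bar P$ define

$$
\omega(x)=\sum_{j\notin P}|\kappa(x-j)|,\qquad\Theta(x)=\sum_{j\notin P}|\kappa(x-j)|\,|e_j|.
$$

Let $U_t$ be the set of points within distance $t$ of a cell other than their own. Its mass is at most $CD(1+t)/\ell$. By (3), $\omega\le C$ everywhere and $\omega\le C(1+t)^{-2}$ off $U_t$. Summing over dyadic $t$ gives $\int\omega\le CD/\ell$.

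Cauchy–Schwarz gives $\Theta^2\le\omega\cdot|\Phi|(|e|^2)$. Hence, by Hölder's inequality,

$$
\|\Theta\|_2^2\le C\|\omega\|_{1/\chi}\|e\|_p^2\le C\ell^{-\chi}\mathcal E. \tag{8}
$$

In settings (a) and (b), blocks correspond to boxes. Since $g$ is $G$-Lipschitz, on $\bar P$ we have $|\delta_P-\delta|\le G\Theta$ and $\sum_{P'\ne P}|\delta_{P'}|\le G\Theta$. Thus

$$
\sum_P|\delta_P-1_{\bar P}\delta|\le2G\Theta. \tag{9}
$$

In setting (c), apply the same argument to each unit and use $\sum_i|a_i||e_{j,i}|\le G|e_j|$. In all three settings we get $|\sum_B\delta_B-\delta|\le2G\Theta$. So the inner product in (7) is at most $C\ell^{-\chi/2}\mathcal E$, and it remains to prove

$$
\Xi\le2\alpha\big(H(u)+H(u^*)\big)+C\ell^{-\chi/2}\mathcal E. \tag{10}
$$

*Setting (c).* Since $0\preceq S\preceq\mathrm{Id}$ and $\|\Phi\|_{2\to2}\le1$,

$$
\Xi\le\sum_B\|\delta_B\|_2^2\le\max_ia_i^2\,\|e\|_2^2\le\frac{4\max_ia_i^2}\lambda\big(H(u)+H(u^*)\big).
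$$

In the other two settings, (8) and (9) give $\sum_P\|\delta_P-1_{\bar P}\delta\|_2^2\le C\ell^{-\chi}\mathcal E$. Up to an error $C\ell^{-\chi/2}\mathcal E$, we may therefore replace $\Xi$ by

$$
\Xi_0=\sum_P\langle1_{\bar P}\delta,S(1_{\bar P}\delta)\rangle-\langle\delta,S\delta\rangle .
$$

*Setting (a).* Only pairs of distinct cells contribute to $\Xi_0$. The dilated measure $\mu$ satisfies $\int(1+|t|)\,d\mu\le3M$, so

$$
\Xi_0\le\int\!\!\int_{U_{|t|}}|\delta(x)||\delta(x-t)|\,dx\,d\mu(t)\le\|\delta\|_p^2\int\Big(\frac{CD(1+|t|)}\ell\Big)^\chi d\mu(t)\le C\ell^{-\chi}\mathcal E .
$$

*Setting (b).* Here $S$ is an orthogonal projection, so $\Xi_0\le\|\delta-S\delta\|_2^2$. In the original coordinates, each partial derivative of $f_W$ has $L^2$ norm at most $2\pi K_0G\|W\|_F$. Every frequency outside $\Omega$ has a component of modulus greater than $K$. Parseval's identity then gives

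$$
\|f_u-Sf_u\|_2^2\le3dG^2(K_0/K)^2\|u\|_2^2 .
$$

On a grid, use difference quotients. Their symbols have modulus at least $4|k_i|$, which costs the factor $(\pi/2)^2<3$ already included. Applying this bound to $u$ and $u^*$ proves (10). ∎

### C. Proof of Lemma 3

Call a quantity *polynomial* if it is at most $(m/\varepsilon)^C$. There are at most $mD$ blocks, each of dimension at most $m(2\ell)^d$. For a block $B$ in a box $P$, let $u_B$ denote the restriction of $u$ to $B$, and define

$$
\sigma_B(u)=|u_B|+|u_B^*|+\Big(\sum_{j\in P}\big(|\Phi|^*|q_u|\big)_j^2\Big)^{1/2}.
$$

Then $|b(u)_B|\le C\sigma_B(u)$, and $\sigma_B$ is $C$-Lipschitz by (4). By continuity, the resulting mean value bound for $H$ holds on every segment along which only the coordinates in $B$ vary. In particular, $|\Delta_B|\le C\sigma_B^2$. Hölder's inequality within each box gives

$$
\sum_B\mathbb E\sigma_B^p\le Cm(2\ell)^dD .
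$$

We can thus choose a polynomial $r\ge1$ such that

$$
\sum_B\mathbb E\big[|\Delta_B|\,1_{\sigma_B>r}\big]\le Cr^{2-p}m(2\ell)^dD\le\varepsilon D/3 .
$$

Put $\eta=\varepsilon/(3m)$ and $\mathcal A_B=\{\sigma_B\le r,\ \Delta_B>\eta\}$. Then

$$
\sum_B\mathbb E\Delta_B\le\frac{2\varepsilon D}3+Cr^2\sum_B\mathbb P(\mathcal A_B). \tag{11}
$$

Fix $B$, and fix the coordinates outside $B$ so that the corresponding section $\mathcal A$ of $\mathcal A_B$ is nonempty. Regard $V=\Delta_B$ and $\rho$ as functions of $v=u_B$. Note that $V(u_B^*)=0$ and $\nabla V=\nabla_BH$.

Let $\mathcal B=\{|v|\le2r\}$. We have $|u_B^*|\le r$, $\mathcal A\subset\mathcal B$, and $\sigma_B\le Cr$ on $\mathcal B$. So $V$ is $C_2r$-Lipschitz on $\mathcal B$ for a constant $C_2\ge1$. It follows that $V\le3C_2r^2$ on $\mathcal B$. Also $V\le\eta/2$ on the ball $\mathcal B'\subset\mathcal B$ with center $u_B^*$ and radius $\eta/(2C_2r)$.

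Let $\psi=(\rho e^{V/T})^{1/2}$, and let $\bar\psi$ be its average over $\mathcal B$. The Poincaré inequality on a convex set holds with constant at most the diameter [18], so

$$
\|\psi-\bar\psi\|_{L^2(\mathcal B)}\le4r\|\nabla\psi\|_{L^2(\mathcal B)}.
$$

Moreover, $|\bar\psi|\,|\mathcal B'|^{1/2}\le\|\psi\|_{L^2(\mathcal B')}+\|\psi-\bar\psi\|_{L^2(\mathcal B)}$. Together these give

$$
\int_{\mathcal B}\psi^2\le\Gamma\Big(\int_{\mathcal B'}\psi^2+\int_{\mathcal B}|\nabla\psi|^2\Big),\qquad\Gamma=Cr^2\Big(\frac{4C_2r^2}\eta\Big)^{m(2\ell)^d}.
$$

Since $V>\eta$ on $\mathcal A$, we obtain

$$
\int_{\mathcal A}\rho\le e^{-\eta/T}\int_{\mathcal B}\psi^2\le\Gamma e^{-\eta/(2T)}\int\rho\,dv+\frac{\Gamma e^{3C_2r^2/T}}{4T^2}\int|T\nabla_B\log\rho+\nabla_BH|^2\rho\,dv .
$$

Integrate over the remaining coordinates and sum over $B$. The blocks partition the coordinates, so

$$
\sum_B\mathbb P(\mathcal A_B)\le mD\,\Gamma e^{-\eta/(2T)}+\Gamma T^{-2}e^{3C_2r^2/T}I(u).
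$$

The quantities $r$, $1/\eta$ and $\log\Gamma$ are polynomial and independent of $T$. Hence, for $T\le(\varepsilon/m)^C$ with $C$ large, the last term of (11) is at most $\varepsilon D/3+\exp(T^{-3/2})I(u)$. ∎

### D. Proof of Lemma 4

*Step 1: little time is spent near a kink.* Fix $x$ and one of the hyperplanes of $g$. Let $X_k$ be the signed distance of $\Phi u^k(x)$ from it. Then

$$
X_{k+1}=X_k-hY_k+\zeta_k,\qquad|Y_k|\le|\Phi b(u^k)(x)|,
$$

where $\zeta_k$ is a centered Gaussian independent of the past. By (3), its variance lies between $chT$ and $2hT$.

Put $r=h^{1/3}$, so that $2hT\le r^2$. Let $\Psi$ be a convex function with $\Psi''=1_{[-2r,2r]}$ and $|\Psi'|\le2r$. Then

$$
\Psi(X_{k+1})-\Psi(X_k)\ge\Psi'(X_k)\zeta_k+\tfrac12\zeta_k^2\,1_{|\zeta_k|\le r}1_{|X_k|\le r}-2rh|Y_k| .
$$

Taking expectations and summing gives

$$
chT\sum_{k=1}^n\mathbb P(|X_k|\le r)\le2r\,\mathbb E|X_{n+1}-X_1|+2rh\sum_{k=1}^n\mathbb E|Y_k| .
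$$

By Lemma 1 and (4), each expectation on the right has integral over $x$ at most $CD$. Since $nh\ge1$,

$$
\frac1n\sum_{k=1}^n\int\mathbb P(|X_k|\le r)\,dx\le\frac{CrD}T. \tag{12}
$$

*Step 2: the gradient changes little within a step.* Let $\Sigma_{k,t}$ be the set of $x$ at which $\beta_{u^{k,t}}$ and $\beta_{u^k}$ differ. At such a point, either $\Phi u^k(x)$ is within $r$ of a hyperplane, or $|\Phi(u^{k,t}-u^k)(x)|>r$. By (12), (5) and Chebyshev's inequality,

$$
\frac1n\sum_{k=1}^n\mathbb E|\Sigma_{k,t}|\le\frac{C\nu rD}T+\frac{ChD}{r^2}\le\frac{C\nu h^{1/3}D}T .
$$

The formula for $b$, together with (4) and Hölder's inequality, gives

$$
\|b(u^{k,t})-b(u^k)\|_2^2\le C\|u^{k,t}-u^k\|_2^2+C|\Sigma_{k,t}|^\chi\|q_{u^k}\|_p^2 .
$$

Apply Hölder's inequality once more, to the expectation and the average over $k$. For every $t\le h$ we obtain

$$
\frac1n\sum_{k=1}^n\mathbb E\|b(u^{k,t})-b(u^k)\|_2^2\le CD\Big(\frac{\nu h^{1/3}}T\Big)^\chi. \tag{13}
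$$

*Step 3: free energy dissipation.* Let $\mathrm{Ent}$ denote differential entropy and put $\mathcal G(u)=\mathbb EH(u)-T\,\mathrm{Ent}(u)$. Fix $k\ge1$. For $t>0$, the density $\rho$ of $u^{k,t}$ is a Gaussian mixture. Differentiating it gives

$$
\partial_t\rho=\nabla\cdot\big(\rho\,(\bar b+T\nabla\log\rho)\big),\qquad\bar b(v)=\mathbb E[\,b(u^k)\mid u^{k,t}=v\,].
$$

The fields $b$ and $\bar b$ have bounded second moments under $\rho$, and $\int|\nabla\log\rho|^2\rho\le mD/(2Tt)$. The chain rule for entropy holds along a continuity equation whose velocity and score are square integrable [19, Chs. 8 and 10]. The chain rule for $\mathbb EH$ follows by truncating and mollifying $H$. Therefore, for almost every $t>0$,

$$
\frac d{dt}\mathcal G(u^{k,t})=-\int\langle b+T\nabla\log\rho,\ \bar b+T\nabla\log\rho\rangle\rho\le-\tfrac12I(u^{k,t})+\tfrac12\mathbb E\|b(u^{k,t})-b(u^k)\|_2^2. \tag{14}
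$$

The free energy has no upward jump at $t=0$. Indeed, the energy is continuous by (5). Conditioning reduces entropy, and Gaussians maximize entropy for a given second moment, so

$$
\begin{aligned}
\mathrm{Ent}(u^{k,t})-\mathrm{Ent}(u^k)&=\mathrm{Ent}(u^{k,t}\mid u^k)-\mathrm{Ent}(u^k\mid u^{k,t})\\
&\ge\tfrac{mD}2\log(4\pi eTt)-\mathrm{Ent}(u^{k,t}-u^k)\\
&\ge-\tfrac{mD}2\log\Big(1+\frac{t\,\mathbb E\|b(u^k)\|_2^2}{2TmD}\Big).
\end{aligned}
$$

The last expression tends to zero with $t$. We may thus integrate (14) over $(0,h]$ and sum over $k$.

At the endpoints, $\mathrm{Ent}(u^1)\ge\frac{mD}2\log(4\pi ehT)$ and $\mathrm{Ent}(u^{n+1})\le CmD$. Since $\mathbb EH(u^1)\le CD$, $H\ge0$ and $mT\le1/2$, we get

$$
\mathcal G(u^1)-\mathcal G(u^{n+1})\le CD\log(1/(hT)).
$$

Together with (13), this proves the lemma. ∎

### E. Proof of Theorem 2

Here constants depend on $d,\varphi,\lambda,M,L$. Choose $\theta$ with $\mathcal J(\theta)\le\min\{\mathcal J^*+\varepsilon,\mathcal J(0)\}$. Then $R(\theta)\le R_0:=M^2/(2\lambda)$.

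*Reducing the width.* Consider a hidden layer with input $v(x)$. Let its units have incoming weight vectors $w_i$ and outgoing weight vectors $a_i$, and put $s^2=\sum_i|a_i||w_i|$. These weights contribute at least $s^2$ to $R$. If $s=0$, replace the layer by $m$ zero units.

Otherwise, draw $m$ units independently with probabilities $|a_i||w_i|/s^2$, and rescale both vectors of each drawn unit to length $s/\sqrt m$. The new weights contribute exactly $s^2$ to $R$. They give an unbiased estimate of $\sum_ia_i[w_i^\top v]_+$, with mean squared $L^2$ error at most

$$
\frac{s^4}m\sup_{|w|=1}\|w^\top v\|_{L^2}^2 .
$$

For $v=\gamma$ the supremum is at most one. For later layers it is at most $C$, because $\|W\gamma\|_{L^2}\le\|W\|_F$ and every weight matrix has norm at most $\sqrt{2R_0}$. The subsequent layers are $C$-Lipschitz for the same reason.

Treating the layers in turn gives a network $\theta'$ of width $m$ with $R(\theta')\le R(\theta)$ and $\|f_{\theta'}-f_\theta\|_{L^2}\le C/\sqrt m$. Hence $\mathcal J(\theta')\le\mathcal J(\theta)+C/\sqrt m$. When $L=1$, unbiasedness improves the last term to $C/m$. So $\mathcal J(\theta')\le\mathcal J^*+2\varepsilon$ for $m$ of the stated size.

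*Listing the heads.* On bounded sets of weights, $\mathcal J$ is $C$-Lipschitz in $(V_1,\dots,V_L)$. Take as the list an ε-net of the ball of radius $\sqrt{2R_0}$ in these variables, with at most $(C/\varepsilon)^{Lm^2}$ elements. When $L=1$, reordering the units puts the head of $\theta'$ in the stated form. It then suffices to list the $m+1$ sign patterns and the multiples $s$ of ε in $[0,\sqrt{R_0}]$. In either case, some listed head satisfies $\min_W\mathcal J\le\mathcal J^*+C\varepsilon$.

*Training.* Every listed head has $G\le C$. Each unit's preactivation is a linear form once the activation pattern of the earlier layers is fixed, so we may take $\nu=Lm2^{Lm}$. After enlarging the constants in $m$ and $K$, each of the three conditions gives $\alpha\le\varepsilon$. Also $\min J\le J(0)\le M^2/2$. Theorem 1 now yields $\mathbb E\mathcal J(\hat\theta)\le\mathcal J^*+C\varepsilon$.

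Choose $T$ and $h$ as large as that theorem allows, and $n=\lceil h^{-2}\rceil$. Both $n$ and the length of the list are at most $\exp(\varepsilon^{-C})$. Rescaling ε finishes the proof. ∎

### F. Proof of Proposition 1

We use the original coordinates and Lebesgue measure. Let $y(x)=900$ when $2K_0x$ is within $1/20$ of an integer, and $y(x)=0$ otherwise. Then $y$ has mean $90$ and spectrum contained in $2K_0\mathbb Z$. Write $\tau=W\gamma_0$, so that $\|\tau\|_{L^2}=|W|$.

For $\tau=3\cos(2\pi K_0x)$ we have $g(\tau)\le3$ everywhere and $g(\tau)\ge2.9$ on the support of $y$. Thus

$$
\min J\le J(0)+4.5-261+225=J(0)-31.5 .
$$

Now suppose $|W|\le r:=0.01$. Let $\tau_0$ be $\tau$ with the frequencies $\pm K_0$ removed. Then $|\tau-\tau_0|\le\sqrt2\,r$ pointwise. All frequencies of $\tau_0^2$ have modulus less than $2K_0$, so $\int y\tau_0^2=90\int\tau_0^2$. Consequently,

$$
\int y\,\tau^2\,1_{|\tau|\ge1}\le\frac{90}{(1-\sqrt2\,r)^2}|W|^2\le93|W|^2 .
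$$

Since $0\le g(z)\le zg'(z)\le z^21_{|z|\ge1}$, it follows that

$$
J(W)\ge J(0)-93r^2\ge\min J+31,\qquad\langle\nabla J(W),W\rangle\ge7|W|^2 .
$$

Also $|g'(z)|\le\min\{2,|z|\}$, which gives $|\nabla J(W)|\le1004|W|$. For $h\le10^{-6}$, the point $v=W-h\nabla J(W)$ therefore satisfies $|v|^2\le(1-12h)r^2$.

The squared norm of the next iterate is

$$
|v|^2+2\sqrt{2hT/D}\,\langle v,Z\rangle+2hT|Z|^2/D .
$$

Recall that $T\le r^2$. The middle term is Gaussian with variance at most $8hr^4/D$, so it exceeds $8hr^2$ with probability at most $e^{-4hD}$. The last term exceeds $4hr^2$ with probability at most $(2/e)^{D/2}\le e^{-4hD}$. Hence a step starting in the ball $|W|\le r$ leaves it with probability at most $2e^{-4hD}$. A union bound completes the proof. ∎
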